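# Locating a median line with partial coverage distance in near-linear time for bounded weights and polynomial spread

Claude

*Autonomous unpublished manuscript*

In the median line problem with partial coverage, each of $m$ weighted demand points pays for the part of its distance to the line that exceeds a threshold $r$. Brimberg, Schieweck and Schöbel found a finite dominating set of size $O(m^2)$ and an $O(m^2\log m)$ algorithm. Let $W$ be the total weight divided by the smallest weight, and let $\sigma$ be the angular spread of the points. For every norm, every $r\ge0$ and every $\varepsilon>0$ we obtain a finite dominating set of size $O_\varepsilon(W\sigma^\varepsilon)$. If two basic operations on the norm take constant time, the problem can be solved within the same bound. This is $O(m^{1+\varepsilon})$ for weights of bounded ratio and polynomially bounded integer coordinates. For unrestricted data we obtain $O(m^2)$ time. For deterministic algorithms that access the norm only through the two operations, the linear dependence on $W$ is necessary up to $W$ of order $m^2$.

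**Keywords** median line location, partial coverage, finite dominating set, levels in arrangements, entropy

## 1 Introduction

A median line minimizes the sum of weighted distances to $m$ demand points, see [Sch99]. In the *median line problem with partial coverage* (MLPC) of Brimberg, Schieweck and Schöbel [BSS15], only the distance in excess of a threshold $r$ is charged. Equivalently, a line is fitted to equal discs, as in [RT94] for the Euclidean norm. The main results of [BSS15] for general norms are a finite dominating set of $O(m^2)$ lines and a sweep that evaluates it in $O(m^2\log m)$ time. We know of no better bound stated for $r>0$.

For $r=0$ the problem is governed by the median level of an arrangement of lines. In the Euclidean case this gave $O(m^2)$ time with weights and $O(m^{3/2}\log^2m)$ time without [YKII88]. The bound on the size of a level was lowered from $O(m^{3/2})$ [Lov71] to $O(m^{4/3})$ [Dey98], and then by a small power [Ope26]. A 2026 preprint of Gu, which we know only from the account in [CQW26, Section 1.1], reaches $O(m^{1+\varepsilon})$ for arbitrary real data.

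These bounds concern straight lines. For $r>0$ the arrangement consists of lines and convex curves, and two of its members may cross twice. The general theory of such curves gives the exponent $3/2$ up to logarithmic factors [Cha05, MT06], recently lowered to $1.482$ for parabolas [CZ26].

In this paper we obtain the exponent $1+\varepsilon$ for every $r$ and every norm, provided that the weights have bounded ratio and the angular spread is polynomial in $m$. The new case is $r>0$, and none of the above level bounds is used. We count the curves that change sides in an interval, as in [Ope26], and use a variant of the argument of [Lov71]. The central step is an entropy argument in which independence along two directions forces translation invariance. This idea comes from measure rigidity and fractal geometry [EK03, Hoc14, Orp24]. We prove the version we need.

Section 2 describes the candidate lines. Section 3 bounds their number. Section 4 gives the algorithm and a lower bound, and Section 5 lists what remains open.

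## 2 The location problem as a weighted median of curves

We are given distinct points $p_1,\dots,p_m\in\mathbb R^2$, a threshold $r\ge0$, and a norm $k$ with dual norm $k^\circ$. The weights are scaled so that $\min_i w_i=1$, and $W=\sum_i w_i$. For the line $\{x:n^Tx=c\}$, the objective of (MLPC) is
$$f(n,c)=\sum_{i=1}^m w_i\left[\frac{|n^Tp_i-c|}{k^\circ(n)}-r\right]^+ .$$

The *angular spread* $\sigma$ is the least number $\sigma\ge m$ such that any two non-parallel lines, each through two demand points, form an angle of at least $1/\sigma$. For integer coordinates of absolute value at most $N$, such an angle has sine at least $1/(8N^2)$, so $\sigma=O(N^2)$.

Up to scaling, every normal is $(s,1-s)^T$ or $(-s,1-s)^T$ with $s\in[0,1]$. We treat $n(s)=(s,1-s)^T$; the other case is its mirror image. Put
$$\varphi(s)=2rk^\circ(n(s)),\qquad a_i(s)=n(s)^Tp_i,\qquad b_i(s)=a_i(s)+\varphi(s).$$
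The function $\varphi$ is convex. We call the curves $a_i$ *straight* and the curves $b_i$ *bent*, and give both $a_i$ and $b_i$ the weight $w_i$. With $y=c+\varphi(s)/2$ we have
$$k^\circ(n)f(n,c)=\sum_i w_i\big([a_i-y]^++[y-b_i]^+\big)=\tfrac12\sum_i w_i\big(|a_i-y|+|b_i-y|-\varphi\big). \tag{1}$$

Order the $2m$ curves by their values at $s$. Ties are broken by placing bent curves above straight ones, and then by index. Two curves of the same kind change order at most once. Two of different kinds do so at most twice, since $a_i-b_j$ is concave.

Let $w^+(\gamma)$ be the total weight above a curve $\gamma$ of weight $w_\gamma$. The *status* of $\gamma$ is *upper* if $w^+(\gamma)+w_\gamma<W$, *lower* if $w^+(\gamma)\ge W$, and *median* otherwise. By (1), the value $y$ of the median curve determines a best line $L(s)$ with normal $n(s)$.

An *event* is a value $s$ such that some curve has different statuses just before and just after $s$. Let $K$ be the total number of these status changes. The next lemma uses the quasi-concavity argument of [BSS15].

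**Lemma 1** (Candidates)**.** *The objective value of $L(s)$ is minimal at an event or at $s\in\{0,1\}$.*

*Proof.* Between two consecutive such values all statuses are fixed. If the median curve is $a_j$ or $b_j$, then (1) shows that the objective is
$$\frac{1}{k^\circ(n(s))}\Big(\sum_{a_i\text{ upper}}w_i(a_i-a_j)+\sum_{b_i\text{ lower}}w_i(a_j-a_i)\Big)$$
minus a constant. A non-negative affine function divided by a positive convex function is quasi-concave. The objective is continuous in $s$, so its minimum is attained at an end of the interval. □

## 3 Activity and a small finite dominating set

We first ignore the weights. An *arrangement* $\mathcal C$ is a finite set of curves over $[0,1]$, each affine or affine plus $\varphi$, for one continuous convex function $\varphi$. We require general position: curves cross wherever they meet, no three share a point, and no crossing has a dyadic rational abscissa. This can be achieved by adding arbitrarily small constants. The map $\gamma\mapsto\varphi-\gamma$ reverses the vertical order and exchanges the two kinds of curves.

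Fix a rank $h$. For $s$ not at a crossing, let $S(s)$ be the set of the $h$ highest curves. A curve is *active* in an interval $I$ if its membership in $S(s)$ changes in $I$. It is then the $h$-th curve somewhere inside $I$. Let $T(I)$ be the number of active curves, and put
$$D(I)=\max_{s,s'\in I}|S(s)\setminus S(s')|.$$
Our aim is to show that the average curve is active in very few of the intervals of an equal subdivision. We begin with two elementary facts.

**Lemma 2** (Shallow intervals)**.** *Let a dyadic interval $I$ be divided into $R$ subintervals $I'$. If $I$ is* shallow*, meaning that $D(I)\le R^{-5}T(I)$, then $\sum_{I'}T(I')\le4T(I)$.*

*Proof.* Let $s_0$ be the left end of $I$ and $D=D(I)$. Suppose that $q\ge1$ curves of $S(s_0)$ are active in each of four given subintervals. For each such curve $\gamma$ choose $s_1(\gamma)<\dots<s_4(\gamma)$, one in each subinterval, at which $\gamma\notin S$. At each of these values fewer than $D$ curves of $S(s_0)$ lie below $\gamma$.

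Two such curves $\gamma,\gamma'$ cannot cross three times. Hence $\gamma'$ is below $\gamma$ at $s_1(\gamma)$ or $s_3(\gamma)$, or $\gamma$ is below $\gamma'$ at $s_2(\gamma')$ or $s_4(\gamma')$. Thus $q(q-1)\le4q(D-1)$, and $q\le4D$.

The same holds for the curves outside $S(s_0)$. So at most $8D\binom R4\le R^4D$ curves are active in more than three subintervals, and the sum is at most $3T(I)+R^5D$. □

**Lemma 3** (Chords)**.** *Let $[s_j,s_j']$ be disjoint intervals in the interior of a dyadic interval $I$, with no endpoint at a crossing. Suppose that for each $j$ one straight curve is the $h$-th curve at both $s_j$ and $s_j'$, and that no two of these straight curves cross in $I$. Then $\sum_jD([s_j,s_j'])\le4T(I)$.*

*Proof.* Delete the curves that are not active in $I$ and adjust $h$. Intervals with $D=0$ may be ignored. Extend the given straight curves to a partition of $I\times\mathbb R$ into graphs of affine functions, called *guides*. To do so, use convex combinations between neighbours and vertical translates beyond the outermost ones.

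A curve *ascends* at $s$ if its right derivative exceeds the slope of the guide on which it lies at $s$. By convexity it then stays strictly above that guide. Conversely, a curve ascends at $s$ if it was on a lower guide earlier. So an ascending curve remains ascending.

Let $\Psi(s)$ count the ascending curves in $S(s)$. When an ascending curve leaves $S$, the curve overtaking it ascends too. Hence $\Psi$ is non-decreasing, and $0\le\Psi\le T(I)$.

Consider one interval $[s,s']$ with its straight curve $a$. Let $P$ be the set of curves strictly above $a$ on all of $[s,s']$, and let $e=h-|P|$. No curve of $S(s)\setminus P$ ascends at $s$. Every curve of $S(s')\setminus P$ other than $a$ ascends at $s'$. Therefore $\Psi(s')-\Psi(s)\ge e-1$.

Let $t\in[s,s']$. If the $h$-th curve at $t$ is strictly above $a$, then each curve of $S(t)\setminus S(s)$ has crossed $a$ upwards. It stays above $a$ and so belongs to $S(s')\setminus P$. Otherwise $P\subseteq S(t)$. In both cases $|S(t)\setminus S(s)|\le e$, so $D([s,s'])\le2e$.

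If $e=1$, all curves outside $P\cup\{a\}$ are below $a$ at both ends, hence throughout, and $D([s,s'])=0$. Thus $D([s,s'])\le4(e-1)$ in every case. Summing gives the claim. □

We now define the structure that a counterexample to our aim would produce. Fix a power of two $R\ge2$, an integer $\Lambda\ge1$, and $\eta,\eta'>0$. A *window of depth $g$* is an interval $[jR^{-g},(j+1)R^{-g}]\subseteq[0,1]$. A set of windows of depth $\ell$ has *type* $(N_0,\dots,N_{\ell-1})$ if, in the tree formed by them and their ancestors, every window of depth $g$ has exactly $N_g$ children. Write $\Pi=\prod_gN_g$.

A *configuration of depth $\ell$* has a finite non-empty set $Y$ of affine functions, called lines. Each line has a set of windows of depth $\ell$, its *leaves*, and all these sets have the same type. Each window $I$ of depth $\ell$ has a possibly empty set $Y_I$ of lines, all of which have $I$ as a leaf. We require:

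- **(C1)** $\Pi\ge R^{5\eta\ell}$. For all but $\eta\ell+\Lambda$ values $g<\ell$, one of $N_g,\dots,N_{g+\Lambda-1}$ is at least $20$.
- **(C2)** $\sum_I|Y_I|\ge|Y|\Pi/\ell^2$, and $|Y_I|\le R^{3\eta\ell}$ for all $I$.
- **(C3)** Every non-empty subset of $Y_I$ with at least $|Y_I|/4$ elements contains at least $R^{\eta'\ell}$ lines that pairwise cross in $I$.

**Lemma 4** (No deep configurations)**.** *For fixed $R,\Lambda,\eta,\eta'$ there is no configuration of sufficiently large depth.*

*Proof.* Logarithms and entropies are to base $R$ unless indicated otherwise. Let $Q$ be large and $\delta=Q^{-2}$. Choose integers $\Lambda'\ge\Lambda$ with $R^{-\Lambda'}\le\delta$, and $d\ge Q^3\Lambda'+1$. These are fixed while $\ell\to\infty$. A pair $(a,I)$ with $a\in Y_I$ is an *incidence*. By (C2), $\log|Y|=O(\ell)$.

*Step 1: each line sees few scales.* Give the line $s\mapsto xs+y$ the norm $\max\{|x|,|y|\}$. The *scale* of a pair $a\ne a'$ is $\lfloor\log_2\|a-a'\|\rfloor$. If the two lines cross in $[0,1]$, then $\|a-a'\|$ is their absolute slope difference.

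Let $n_a(\rho)$ count the lines of $Y$ within distance $\rho$ of $a$. Call $u\in\mathbb Z$ *critical* for $a$ if $n_a(2^{u+3})\ge2n_a(2^uR^{-\ell})$. By telescoping, each line has $O(\ell^2)$ critical values. Moreover,
$$\|a-a'\|\le2^{u+2}\text{ and }u\text{ critical for neither}\quad\Longrightarrow\quad\|a-a'\|\le2^{u+1}R^{-\ell}. \tag{2}$$
Indeed, otherwise the two small balls are disjoint and lie in both large balls. Then $u$ is critical for the line whose small ball has fewer elements.

Call an incidence $(a',I)$ *exceptional* if some $a\in Y$ crosses $a'$ in $I$ and their scale $u$ is not critical for $a$. By (2), $u$ is then critical for $a'$. Again by (2), for given $a'$ and $u$ any two such lines $a$ are within $2^{u+1}R^{-\ell}$ of each other. Their crossings with $a'$ are therefore within $4R^{-\ell}$ of each other.

So there are $O(\ell^2|Y|)$ exceptional incidences. By (C1) and (C2) this is a vanishing fraction of all incidences, and we discard them. If two remaining lines of $Y_I$ cross in $I$, their scale is critical for both.

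*Step 2: binary bundles.* Let $\Gamma$ be a set of at least two remaining lines of $Y_I$ that pairwise cross in $I$. For $a,a'\in\Gamma$ of scale $u$, let $\Gamma(a,a')$ consist of the lines of $\Gamma$ whose slope lies in the same interval $[j\delta2^u,(j+1)\delta2^u)$ as that of $a'$.

For fixed $a$ only $O(\ell^2)$ intervals occur. Hence, for some $\beta=\Omega(\ell^{-2})$, fewer than $|\Gamma|/4$ lines $a'$ have $|\Gamma(a,a')|<\beta|\Gamma|$. So for some pair, both $\Gamma(a,a')$ and $\Gamma(a',a)$ have at least $\beta|\Gamma|$ elements.

If $|\Gamma|\ge R^{\eta'\ell}$, we can repeat this splitting to depth $d$. We obtain a *bundle*: $2^d$ lines, pairwise crossing in $I$, placed at the bottom of a complete binary tree. Each inner node has a label $(u,x^0,x^1)$ with the following properties.

- The numbers $x^0,x^1$ are multiples of $\delta2^u$, and $2^{u-1}\le|x^1-x^0|\le2^{u+2}$.
- The lines below child $j$ have slopes within $\delta2^u$ of $x^j$.
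- The label $u'$ of an inner child satisfies $2^{u'}\le\delta2^u$.

For every line below the n, $u$ is within $1$ of a critical value. Given the line, the label thus has $O(\ell^2)$ possibilities. By (C3), greedily chosen bundles, disjoint within each $Y_I$, cover at least half of all incidences.

Choose a bundle uniformly at random and descend along independent fair bits $\xi_1,\dots,\xi_d$ to a line $a$. Let $\theta$ be the left end of the bundle's window, and let $\theta_g$ be the left end of its ancestor of depth $g$. Let $Z_i$ consist of the first $i$ labels on the path and the bits $\xi_1,\dots,\xi_{i-1}$.

The pair $(a,\theta)$ is uniform on the covered incidences, and $H(a,Z_d)\le\log|Y|+O(\log\ell)$. Hence (C2) gives
$$\sum_{g<\ell}H(\theta_{g+1}\mid\theta_g,a,Z_d)=H(\theta\mid a,Z_d)\ge\log\Pi-O(\log\ell). \tag{3}$$
The $g$-th term is at most $\log N_g$. So for all but $o(\ell)$ values $g\le\ell-\Lambda$,
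$$H(\theta_{g+\Lambda}\mid\theta_g,a,Z_d)\ge\log(N_g\cdots N_{g+\Lambda-1})-\ell^{-1/2}. \tag{4}$$
From now on, the constants in $O(\cdot)$ depend only on $R$ and $\Lambda$.

*Step 3: translation invariance.* For $g\le\ell-\Lambda'$ put $\alpha=R^g(\theta_{g+\Lambda'}-\theta_g)\in[0,1)$. Let $u_i$ be the first entry of the $i$-th label. Let $B_{i,g}$ be $a(\theta_g)$ plus Gaussian noise of standard deviation $Q2^{u_i}R^{-g}$, and set
$$E_{i,g}=H(\alpha\mid\theta_g,Z_i,B_{i,g})\in[0,\Lambda'].$$
By data processing, $E_{i,g}$ is non-increasing in $i$. We may therefore fix $i<d$ with $\sum_g(E_{i,g}-E_{i+1,g})\le\ell Q^{-3}$.

Call $g\in[1,\ell-\Lambda']$ *regular* if $E_{i,g}-E_{i+1,g}\le Q^{-2}$, inequality (4) holds, and one of $N_g,\dots,N_{g+\Lambda-1}$ is at least $20$. There are at least $(1-\eta-1/Q-o(1))\ell$ regular values.

Let $(u,x^0,x^1)$ be the $i$-th label, $\xi=\xi_i$, and $\lambda=2^{-u}(x^1-x^0)$, so that $1/2\le|\lambda|\le4$. Let $a^*$ be the first line below the $i$-th node. Define
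$$U=2^{-u}\big(a^*(\theta)-x^0\theta\big),\qquad V_g=2^{-u}R^g\big(a(\theta_g)-x^0\theta_g\big).$$
Since $a$ and $a^*$ meet in the bundle's window, $|a(\theta)-a^*(\theta)|=O(2^uR^{-\ell})$. Thus $V_g=R^gU+O(1)$ for all $g<\ell$. For $g\le\ell-\Lambda'$ we have more precisely
$$V_g=R^gU-\xi\lambda\alpha+O(\delta). \tag{5}$$

Fix a regular $g$ and write $C=(\theta_g,Z_i)$. Take independent centred Gaussians $\zeta_1,\zeta_2$ with variances $Q^{-2}$ and $Q^2-Q^{-2}$, and put
$$\tilde V=V_g+\zeta_1,\qquad B=\tilde V+\zeta_2,\qquad X=\tilde V+\xi\lambda\alpha.$$
The following two statements hold up to an error $O(1/Q)$ in the total variation norm $\|\cdot\|_1$ of the joint law.

(i) *Given $(C,B)$, the variable $\alpha$ is independent of $(\xi,\tilde V)$.* Given $C$, the variable $B$ is a shifted and rescaled version of $B_{i,g}$. Since $Q2^{u_{i+1}}\le2^u/Q$, the tuple $(C,\xi,\tilde V,B)$ can be generated from $(\theta_g,Z_{i+1},B_{i+1,g})$ by adding further noise. So the conditional mutual information is at most $E_{i,g}-E_{i+1,g}\le Q^{-2}$, and Pinsker's inequality applies.

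(ii) *$\xi$ is a fair bit independent of $(C,B,\alpha,X)$.* By (5), $X=R^gU+\zeta_1+O(\delta)$ and $B-X=\zeta_2+O(1)$. Each error term is $O(1/Q)$ times the standard deviation of the Gaussian next to it. Dropping both therefore changes the joint law by $O(1/Q)$. Finally, $\xi$ is independent of $(C,\alpha,U,\zeta_1,\zeta_2)$.

Let $\tau_z$ denote translation by $z$. Let $\nu$ be the law of $X$ given $(C,B)$, and let $\nu_j$ be the law of $\tilde V$ given $(C,B)$ and $\xi=j$. Comparing (i) and (ii) gives
$$\mathbb E\,\big\|\operatorname{law}(X\mid C,B,\alpha)-\tau_{j\lambda\alpha}\nu_j\big\|_1=O(1/Q),\qquad j=0,1.$$
The case $j=0$ lets us replace the conditional law by $\nu$. The case $j=1$ then gives $\mathbb E\|\nu-\tau_{\lambda\alpha}\nu_1\|_1=O(1/Q)$. If $\alpha'$ is an independent copy of $\alpha$ given $(C,B)$, it follows that
$$\mathbb E\,\|\nu-\tau_{\lambda(\alpha-\alpha')}\nu\|_1=O(1/Q). \tag{6}$$

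By (4) and Pinsker's inequality, the law of $\theta_{g+\Lambda}$ given $(\theta_g,a,Z_d)$ is on average within $o(1)$ of a law whose atoms are at most $1/20$. The same holds given $(C,B)$, since this pair arises from $(\theta_g,a,Z_d)$ and independent noise. So with probability $1-o(1)$ over $(C,B)$, all atoms are at most $1/10$. In that case $|\alpha-\alpha'|\ge R^{-\Lambda}$ with conditional probability at least $7/10$.

By (6) we can thus choose $z=z(C,B)\in[R^{-\Lambda}/2,\,4]$ with
$$\mathbb E\|\nu-\tau_z\nu\|_1=O(1/Q)+o(1).$$
Apply this translation $O(\sqrt Q)$ times to get within distance $4$ of $\sqrt Q$. Convolve with the uniform law on $[0,\sqrt Q]$, and average over $B$. We may then replace $X$ by $R^gU$, since $\mathbb E|X-R^gU|=O(1/Q)$. If $\bar\nu$ is the law of $R^gU$ given $C$, convolved with that uniform law, the result is
$$\mathbb E\,\|\bar\nu-\tau_{\sqrt Q}\,\bar\nu\|_1=O(Q^{-1/2})+o(1). \tag{7}$$

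*Step 4: too much entropy.* Let $\omega$ be independent and uniform on $[0,1]$, and put $F_g=\lfloor R^g(U/\sqrt Q+\omega)\rfloor$. Then $F_{g-1}=\lfloor F_g/R\rfloor$. Below, $\epsilon_Q$ denotes a quantity that tends to $0$ as $Q\to\infty$.

The left side of (7) equals
$$\mathbb E\sum_j\big|\Pr(F_g=j\mid C,\omega)-\Pr(F_g=j+1\mid C,\omega)\big|.$$
So for regular $g$ the last base-$R$ digit of $F_g$ is nearly uniform given the others:
$$H(F_g\mid F_{g-1},\theta_g,Z_i,\omega)\ge1-\epsilon_Q-o(1). \tag{8}$$

For every $g<\ell$, the number $\lfloor V_g/\sqrt Q+R^g\omega\rfloor$ is determined by $(\theta_g,a,Z_d,\omega)$. It differs from $F_g$ by at most $1$, and only with probability $O(Q^{-1/2})$. Hence
$$H(\theta_{g+1}\mid F_g,\theta_g,Z_i,\omega)\ge H(\theta_{g+1}\mid\theta_g,a,Z_d)-\epsilon_Q. \tag{9}$$

Apply the chain rule to $F_0,\theta_1,F_1,\dots,F_{\ell-1},\theta_\ell$, given $(Z_i,\omega)$. By (8), (9), (3) and (C1), this sequence has entropy at least $(1-\eta+5\eta-\epsilon_Q-o(1))\ell$. But given $\omega$ it is determined by the incidence, and there are at most $R^{(1+3\eta)\ell}$ incidences. For large $Q$, and then large $\ell$, this is a contradiction. □

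We can now prove the main combinatorial statement.

**Theorem 5** (Activity bound)**.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every arrangement $\mathcal C$, every rank and every power of two $R$, the $R$ equal subintervals $I$ of $[0,1]$ satisfy*
$$\sum_IT(I)\le C_\varepsilon R^\varepsilon|\mathcal C|.$$

*Proof.* Let $A(R)\in[1,R]$ be the supremum of $\sum_IT(I)/|\mathcal C|$ over all arrangements and ranks. The curves active in a subinterval form, after rescaling, an arrangement of their own. Hence $A(RR')\le A(R)A(R')$, and
$$\kappa=\lim_j\frac{\log_2A(2^j)}{j}=\inf_j\frac{\log_2A(2^j)}{j}\in[0,1]$$
exists. We assume $\kappa>0$ and construct configurations of every large depth, contrary to Lemma 4.

Put $\epsilon=\kappa^2/10^4$, $\eta=\kappa^2/250$ and $\eta'=\kappa\eta/3$. Fix a power of two $R$ so large that
$$A(R)\le R^{\kappa+\epsilon},\qquad 2(1+\log_2R)\le R^\epsilon,\qquad 1/\ln R\le\epsilon,\qquad R^{\kappa/2}\ge20.$$

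*Step 1: a uniform tree.* For large $G$ choose an arrangement with at least $|\mathcal C|R^{\kappa G}/2$ pairs $(\gamma,I)$ such that $I$ has depth $G$ and $\gamma$ is active in $I$. By symmetry, we may assume that $\gamma$ is straight in half of them. The windows paired with each straight curve span a tree.

Process these trees from the bottom up. At each depth, prune so that all numbers of children are powers of two, and keep only the nodes with the number that retains the most pairs. Each depth costs a factor of at most $R^\epsilon$. We are left with a set $\mathcal I$ of at least $|\mathcal C|R^{(\kappa-2\epsilon)G}$ pairs, in which all non-empty trees have one type $(N_0,\dots,N_{G-1})$. Since $\prod_gN_g\ge R^{(\kappa-2\epsilon)G}$, the set $J=\{g:N_g\ge R^{\kappa/2}\}$ has at least $\kappa G/4$ elements.

Choose $(a,I_G)\in\mathcal I$ uniformly, and let $I_g$ be the ancestor of depth $g$. Let $\mu(I)$ be the probability that the window $I$ is among the $I_g$. Define
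$$t_g=\log_R\frac{T(I_{g+1})\,\mu(I_g)}{T(I_g)\,\mu(I_{g+1})},\qquad \beta_g=\mathbb E[\kappa-t_g]^+.$$
Since $\mu(I_G)\le T(I_G)/|\mathcal I|$, we always have $\sum_gt_g\ge(\kappa-2\epsilon)G$. On the other hand, $\mathbb E(R^{t_g}\mid I_g)\le A(R)$. Together with $[x]^+\le R^x/\ln R$, this gives $\mathbb E[t_g-\kappa]^+\le2\epsilon$. Hence
$$\sum_g\beta_g\le4\epsilon G. \tag{10}$$
If $I_g$ is shallow, Lemma 2 and Jensen's inequality give $\mathbb E(t_g\mid I_g)\le\log_R4\le\kappa/2$. So
$$\Pr(I_g\text{ is shallow})\le2\beta_g/\kappa. \tag{11}$$

*Step 2: a good range of depths.* Let $\pi_j$ be the fraction of depths $g$ for which the first element of $J\cap[g,\infty)$ is $g+j$. Pass to a sequence $G\to\infty$ along which every $\pi_j$ converges. Fix $\Lambda$ so that the limits with $j\ge\Lambda$ sum to less than $\eta\kappa/20$.

Now let $\ell$ be large, $M=\lfloor\eta\ell\rfloor$, and $G$ large in terms of $\ell$. We claim that there is $g_2\in J$ with $g_2\le G-2$ such that, for $g_1=g_2-M$ and $g_0=g_1-\ell\ge0$, the following hold.

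- (a) $\beta_{g_2+1}\le\kappa/20$ and $\sum_{g=g_1}^{g_2}\beta_g\le\kappa(M+1)/20$.
- (b) $|J\cap[g_0,g_2]|>\kappa\ell/20$.
- (c) At most $\eta\ell$ values $g\in[g_0,g_1)$ satisfy $J\cap[g,g+\Lambda)=\emptyset$.

By (10), condition (a) excludes at most $160\epsilon G/\kappa$ choices. Condition (b) excludes at most the first $\kappa\ell/20$ elements of $J$ in each block of $\ell$ consecutive depths. Each $g$ counted in (c) has its next element of $J$ at a distance between $\Lambda$ and $2\ell$. There are at most $\eta\kappa G/20$ such $g$ in all, so (c) excludes at most $\kappa G/20$ choices. With $O(\ell)$ boundary cases, the total is less than $|J|$. This proves the claim.

By (b), $|J\cap[g_0,g_1)|\ge\kappa\ell/25$. Together with (c), this shows that the type $(N_{g_0},\dots,N_{g_1-1})$ satisfies (C1). Let $\Pi$ be its product.

*Step 3: many crossings.* Write $I=I_{g_1}$ and $I'=I_{g_2+1}$. Call $(a,I')$ *good* if

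- $\sum_{g=g_1}^{g_2}t_g\ge\kappa M/2$,
- $I'$ is not shallow, and
- $I'$ is neither the first nor the last child of its parent in the tree of $a$.

By (a), (11) and $N_{g_2}\ge20$, each requirement fails with probability at most $1/10$. For a good pair,
$$\frac{\mu(I')}{\mu(I)}\le R^{5-\kappa M/2}\,\frac{D(I')}{T(I)}. \tag{12}$$

For any window $I$, let $X_I$ be the set of straight curves whose tree contains it. Put $N'=N_{g_1}\cdots N_{g_2}$, so that $\mu(I')/\mu(I)=|X_{I'}|/(N'|X_I|)$.

Let $\mathcal A\subseteq X_I$ have no crossing in $I$, and consider the windows $I'\subseteq I$ that form a good pair with some $a\in\mathcal A$. Such a curve $a$ is the $h$-th curve somewhere on each side of $I'$, inside the parent of $I'$. Apply Lemma 3 to the child with the largest $D$ in each parent. This gives $\sum D(I')\le4RT(I)$, and by (12),
$$\sum|X_{I'}|\le4R^{6-\kappa M/2}N'|X_I|, \tag{16}$$
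where both sums run over these windows.

*Step 4: sampling.* Let $X_I^*$ consist of the curves $a\in X_I$ that form at least $N'/2$ good pairs inside $I$. By Markov's inequality, $a\in X_I^*$ with probability at least $2/5$. Fix a window $I_0$ of depth $g_0$ for which this holds conditionally. It contains $|X_{I_0}|\Pi$ pairs $(a,I)$.

Discard the windows $I\subseteq I_0$ with $|X_I^*|<|X_I|/10$ or $|X_I|<R^{-\ell}|X_{I_0}|/10$. Among the others, keep the best of the $O(\ell)$ classes given by $y\le|X_I|<2y$. The windows kept satisfy $\sum_I|X_I^*|=\Omega(|X_{I_0}|\Pi/\ell)$.

Put $\varrho=\min\{1,R^{2M}/y\}$. If $\varrho=1$, let $Y=X_{I_0}$. Otherwise sample $Y$ from $X_{I_0}$ at rate $\varrho$. By Chernoff's bound we may assume
$$\varrho|X|/2-\ell^2\le|X\cap Y|\le2\varrho|X|+\ell^2$$
for each of the $R^{O(\ell)}$ sets $X=X_{I_0}$, $X_I^*$, $X_{I'}$. Put $Y_I=X_I^*\cap Y$ for the windows kept, and $Y_I=\emptyset$ otherwise. Then $|Y_I|=\Theta(\varrho y)$ for the windows kept, and (C2) holds for large $\ell$.

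If $\mathcal A\subseteq Y_I$ has no crossing in $I$, then $|\mathcal A|N'/2\le\sum|X_{I'}\cap Y|$, summed over the windows in (16). Hence $|\mathcal A|=O(R^{-\kappa M/2}\varrho y)$. The additive errors occur only if $\varrho y=R^{2M}$, and their total $R^{M+1}\ell^2$ is then absorbed.

Finally, the relation "higher at the left end of $I$ and lower at the right end" is a partial order, whose comparable pairs are exactly the crossing pairs. Dilworth's theorem gives (C3). Rescaling $I_0$ to $[0,1]$ yields a configuration of depth $\ell$. □

It remains to restore the weights and to pass from activity to events.

**Theorem 6** (Small candidate set)**.** *For every norm, every $r\ge0$ and every $\varepsilon>0$, we have $K=O(m^2)$ and $K=O_\varepsilon(W\sigma^\varepsilon)$. The constants do not depend on the norm or on $r$. Hence (MLPC) has a finite dominating set of size $O_\varepsilon(\min\{m^2,W\sigma^\varepsilon\})$.*

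*Proof.* Two curves of the same kind meet only where $n(s)$ is orthogonal to some $p_i-p_j$. The direction of $n(s)$ turns with speed at most $2$, so distinct values of this sort are at least $1/(2\sigma)$ apart. Divide $[0,1]$ into $R$ equal closed intervals, where $R\in(2\sigma,4\sigma]$ is a power of two. Each interval contains at most one such value.

On either side of that value, the order within each kind is fixed. A condition $w^+(\gamma)\ge t$ is there either constant or equivalent to one fixed curve of the other kind lying above $\gamma$. So each curve changes status $O(1)$ times in each interval.

Choose sample values just before and just after each event. Add small constants to the curves to reach general position, keeping the order at all sample values. Every status change now forces a status change of the same curve in an interval containing the event. The new change occurs at a crossing on that curve, which gives $K=O(m^2)$. Moreover, $K=O(K')$, where $K'$ counts the pairs $(\gamma,I)$ such that the perturbed curve $\gamma$ changes status in $I$.

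At such a change, the interval $[w^+(\gamma),w^+(\gamma)+w_\gamma]$ moves by at least $1$, and one of its ends sweeps over a closed range containing $W$. Take an integer $q\ge2m$, and replace each curve $\gamma$ by $\lfloor qw_\gamma\rfloor$ very close translates. The ranks then equal $q$ times the cumulative weights, up to an error of at most $2m$.

Each of the $q$ translates at the relevant end is therefore active in $I$ for at least $q$ ranks $h$ with $|h-qW|\le4q$. Summing Theorem 5 over these ranks gives
$$q^2K'\le(8q+1)\,C_\varepsilon R^\varepsilon\cdot2qW.$$
Lemma 1 completes the proof. □

## 4 Solution approaches

We use the real RAM and assume, in line with [BSS15], that two operations take constant time. The first evaluates $k^\circ$. The second returns the endpoints of the interval $\{s:g(s)>\varphi(s)\}$ for a given affine function $g$. For the Euclidean norm it amounts to solving a quadratic equation.

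### 4.1 Sweeping

**Theorem 7** (Running time)**.** *With these two operations, (MLPC) can be solved deterministically in time $O_\varepsilon(W\sigma^\varepsilon)$ for every $\varepsilon>0$, and also in time $O(m^2)$. For weights of bounded ratio and integer coordinates of absolute value $m^{O(1)}$, the time is $O_\varepsilon(m^{1+\varepsilon})$.*

*Proof.* We sweep $s$ from $0$ to $1$ and maintain the set $\mathcal U$ of upper curves just after the current value. We also maintain the sums of $w_i$ and of $w_ip_i$ for each kind and status. By (1), each candidate of Lemma 1 is then evaluated in constant time.

To update $\mathcal U$, let $\gamma$ be its lowest curve and $\gamma'$ the highest curve outside it, in the new order. Repeat the following.

1. If $w(\mathcal U)+w_{\gamma'}<W$, insert $\gamma'$.
2. Otherwise, if $w(\mathcal U)\ge W$ or $\gamma$ is below $\gamma'$, remove $\gamma$.
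3. Otherwise stop; $\gamma'$ is the median curve.

Every inserted curve is upper in the new order, and no removed curve is. So there are $O(m+K)$ moves in total.

Store the straight upper, bent upper, straight lower and bent lower curves separately. After subtracting $\varphi$ where necessary, each set consists of lines. The envelope of each set that faces the median curve can be maintained in $O(\log^2m)$ time per operation [OvL81]. The sweep stops next at the first vertex of one of these four envelopes, or when the median curve changes order with one of their current curves. No event is missed.

Over the whole sweep, each envelope is an envelope of $O(m+K)$ segments, so it has $O((m+K)\log m)$ vertices [HS86]. The total time is $O((m+K)\log^3m)$. Since $m\le W$ and $m\le\sigma$, Theorem 6 gives the first bound.

For the second bound, construct the arrangement of the lines $a_i$ in $O(m^2)$ time [EOS86]. List the edges of each level from left to right, with the sums over the lines above. Represent $\mathcal U$ by its numbers of straight and bent curves. At each stop, first replace $\mathcal U$ by the same numbers of highest curves of each kind in the new order, and then apply the three rules.

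This needs no more moves than before. All required curves and vertices are read from the lists with pointers that only advance. The time is $O(m^2+K)=O(m^2)$. □

### 4.2 A lower bound

The dependence on $W$ cannot be improved in this model. The construction below is the familiar zigzag behind zonotopes with large plane sections, see [RWZ09].

**Lemma 8** (Lower bound)**.** *Let $r\ge0$, and let $1\le q\le h$ be integers. There are $m=q+2h+1$ points with integer coordinates $O(m^2)$ and total weight $W=\Theta(qm)$ with the following property. Every deterministic algorithm that solves (MLPC) for all norms, accessing the norm only through the two operations, needs $\Omega(W)$ operations for some norm.*

*Proof.* Take the points $(0,j)$, $1\le j\le q$, with weight $1$. Add the points $(-1)^i(2q+2)(1,-i)$, $0\le i\le2h$, with weight $q+1$. Put
$$H_r(n)=\min_c\sum_iw_i\big[|n^Tp_i-c|-r\big]^+.$$

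For $n=(s,1)^T$ with $|s-i|<1/2$, the weighted median of the projections belongs to the $i$-th heavy point. It passes all $q$ light points, and each passage is a breakpoint of $H_0$. So the polygon $\{H_0\le1\}$ has $\Omega(qh)=\Omega(W)$ vertices. Since $H_0-rW\le H_r\le H_0$, the same holds for the centrally symmetric polygon $P=\{H_r\le z\}$ when $z$ is large.

Choose the norm whose dual unit ball is $P$. Every direction then has optimal value $z$. Now cut off a very small pair of opposite corners of $P$. The optimum drops below $z$, and every optimal normal points into one of these corners.

A sufficiently small cut changes the answer to an operation only if the corner direction is the argument of an evaluation or an endpoint of a returned interval. An algorithm using fewer than a fixed positive fraction of $W$ operations therefore misses some cut that also avoids its output direction. For that norm its output is not optimal. □

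## 5 Conclusion

For polynomial angular spread we have reduced the size of the finite dominating set and the running time for (MLPC) to $O_\varepsilon(\min\{m^2,Wm^\varepsilon\})$, for every norm and threshold. By Lemma 8, this running time is optimal up to the factor $m^\varepsilon$ among deterministic algorithms that use the two operations.

The proof gives no explicit value for $C_\varepsilon$, although the algorithm does not depend on it. We have also not removed the factor $\sigma^\varepsilon$, so the near-linear bound does not cover real data of superpolynomial spread. Removing it would require Theorem 5 for intervals of unequal lengths. Individual thresholds $r_i$ are another open case, since our proof relies on there being only two kinds of curves.
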